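# Weakening ϕ-mixing: a sharp criterion for the exponential convergence of the kernel density estimator in L¹

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stationary sequences in $\mathbb R^d$ with a marginal density, under mixing conditions of the form $|\mathbb P(B|A)-\mathbb P(B)|\le c\,\Psi_k(\log 1/\mathbb P(A))$. Here $A$ is a past event, $B$ is an event at least $k$ steps ahead, $c$ is an unspecified constant, and $\Psi$ satisfies natural monotonicity conditions. For nonnegative kernels and bandwidths with $h_n\to0$, $nh_n^d\to\infty$, we give a condition on $\Psi$ which is necessary and sufficient for the kernel estimator to converge exponentially in $L^1$ for every such sequence. When it holds, the whole of Devroye's equivalence theorem remains true. This covers all ϕ-mixing sequences, with no rate. When it fails, there is a sequence in the class for which no estimator that is universally consistent for independent data converges exponentially.

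**Keywords:** kernel density estimator, exponential convergence, ϕ-mixing, mixing modulus.

**AMS Subject Classification:** 62G07, 60G10, 60F10.

## 1 Introduction

Let $(X_i)_{i\ge1}$ be a stationary sequence in $\mathbb R^d$ whose marginal law $\mu$ has a density $f$, and let $L_n=\frac1n\sum_{i\le n}\delta_{X_i}$. We fix a measurable kernel with

**(H1)** $K\ge0$, $\int K\,dx=1$,

put $K_h(x)=h^{-d}K(x/h)$, and estimate $f$ by $f_n^*=K_{h_n}*L_n$. The usual requirement on the bandwidths is

**(H2)** $h_n\to0$, $nh_n^d\to\infty$.

Write $J_n(h)=\|K_h*L_n-f\|_1$ and $J_n=J_n(h_n)$. The convergence is called exponential if
$$\limsup_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta)<0\qquad\text{for all }\delta>0.\tag{1.1}$$

For independent data, Devroye [7] showed that (H2) is equivalent to (1.1), and also to weak and to strong consistency. Ergodicity alone does not give consistency (Adams and Nobel [2]). Our starting point is the following result.

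**Theorem 1.1** (Lei and Wu [10]). *If the ϕ-mixing coefficients satisfy $\sum_k\phi_k<\infty$, then (H1) and (H2) imply (1.1).*

Lei and Wu point out that their proof only needs
$$\sup_{A\text{ Borel}}\mathbb P(|L_n(A)-\mu(A)|>\delta)\le C_1(\delta)e^{-C_2(\delta)n},\qquad\delta>0,\tag{1.2}$$
with $C_2(\delta)>0$, and they suggest that this holds well beyond uniform mixing.

Large deviations of $f_n^*$ were later obtained for uniformly ergodic Markov chains [11] and for a class of reversible ones [9]. Hang et al. [8] proved $L^1$ consistency and rates for geometrically $\mathcal C$-mixing processes. For averages of bounded variables, ϕ-mixing gives exponential convergence with no rate (Schonmann [13], Bryc and Smolenski [6]). Merely removing the summability from Theorem 1.1 is thus a matter of combining known arguments. Under strong mixing, Bryc and Dembo [5] proved a large deviation principle for empirical measures at the rate $\exp(-k(\log k)^{1+\epsilon})$. At a geometric rate, Merlevède, Peligrad and Rio [12] bound the deviation probabilities of bounded averages by $\exp(-cn/\log n)$.

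The purpose of this paper is to determine how far ϕ-mixing can be relaxed. We let the bound on $|\mathbb P(B|A)-\mathbb P(B)|$ deteriorate as the past event $A$ becomes rare, according to an arbitrary monotone modulus. We then find exactly which moduli, taken up to a constant factor, guarantee (1.1). The main work is the construction showing that the criterion is necessary. Particular coefficients that interpolate between the classical ones were studied by Bradley and Bryc [3] and by Bradley and Peligrad [4].

## 2 Main results

For $k\ge1$ and $0\le u\le\infty$, define
$$\phi_k(u)=\sup\frac{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|}{\max\{\mathbb P(A),e^{-u}\}},$$
where the supremum is over $m\ge1$, $A\in\sigma(X_1,\dots,X_m)$ with $\mathbb P(A)>0$, and $B\in\sigma(X_l;\,l\ge m+k)$. Thus $\phi_k(\infty)=\phi_k$, while $\phi_k(0)=\alpha_k$ is the strong mixing coefficient.

A **modulus** is a family $\Psi_k(u)\in[0,\infty)$, $k\ge1$, $u\ge0$, which is nonincreasing in $k$ and nondecreasing in $u$, and for which $e^{-u}\Psi_k(u)$ is nonincreasing in $u$. We put $\Psi_k(\infty)=\lim_{u\to\infty}\Psi_k(u)$. The family $(\phi_k(u))$ is itself a modulus. The inequalities $\phi_k(u)\le\Psi_k(u)$, $u\ge0$, say precisely that
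$$|\mathbb P(B|A)-\mathbb P(B)|\le\Psi_k\big(\log 1/\mathbb P(A)\big)$$
for all $A,B$ as above.

We say that a modulus satisfies **(C)** if one of the following holds.

**(C1)** $\Psi_k(\infty)\to0$ as $k\to\infty$.

**(C2)** There are real numbers $1\le u_0<u_1<\cdots$ and integers $k_j\ge1$ such that
$$\Psi_{k_j}(u_j)\le e^{-u_{j-1}}\quad(j\ge1),\qquad\sum_{j\ge1}\frac{k_j}{u_{j-1}}<\infty.$$

**Theorem 2.1.** *Let $(X_i)$ be stationary with marginal density $f$. Assume (H1), and assume that $(\phi_k(u))$ satisfies (C). The following are equivalent:*

*(i) $J_n\to0$ in probability;*

*(ii) $J_n\to0$ almost surely;*

*(iii) the exponential convergence (1.1);*

*(iv) (H2).*

*Moreover, if (H2) holds and $h_n\le h_n'\to0$, then (1.1) holds with $\sup_{h_n\le h\le h_n'}J_n(h)$ in place of $J_n$.*

**Theorem 2.2.** *Let $\Psi$ be a modulus that does not satisfy (C), and let $f$ be any density on $\mathbb R^d$. There are a constant $c$ and a stationary sequence with marginal density $f$ such that $\phi_k(u)\le c\,\Psi_k(u)$ for all $k,u$, and*
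$$\lim_{n\to\infty}\frac1n\log\mathbb P(\|\tilde f_n-f\|_1>1)=0$$
*for every estimator $\tilde f_n$ that is weakly $L^1$-consistent for i.i.d. samples from every density. If $\Psi_k(\infty)>1$ for all $k$, one can take $c=1$.*

**Corollary 2.3.** *Assume (H1) and (H2), and let $\Psi$ be a modulus. Then (1.1) holds for all stationary sequences with a density and with $\phi_k(u)\le c\,\Psi_k(u)$ for some $c$, if and only if $\Psi$ satisfies (C).*

The criterion can be evaluated explicitly.

**Corollary 2.4.** *(a) A modulus fails (C) if, for some $a>0$ and all $k$, $\Psi_k(0)\ge e^{-ak}$ and $\Psi_k(\infty)=\infty$.*

*(b) Let $\rho\ge0$ be nondecreasing and 1-Lipschitz on $[0,\infty)$, and let $w_j\ge1$ satisfy $w_{j+1}\ge2w_j$ and $\rho(w_{j+1})=w_j$. Let $b\ge1$ be nondecreasing on $[1,\infty)$ with $b(x^2)=O(b(x))$. Then $\Psi_k(u)=\exp(\rho(u)-kb(k))$ satisfies (C) if and only if $\sum_j1/b(w_j)<\infty$.*

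**Remarks.** (1) Under ϕ-mixing no rate is needed. Yet by (a), the condition
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le e^{-ak}\,\mathbb P(A)+\eta_k$$
does not guarantee (1.1), however fast the positive numbers $\eta_k$ decrease.

(2) By (b), in each line of the following table (C) holds exactly when $\beta>1$. Here $\beta>0$, and $\log^*k$ is the number of logarithms needed to bring $k$ down to at most 1.

| $\Psi_k(u)$ | $b(k)$ for large $k$ |
|---|---|
| $e^{-kb(k)}\,e^{u/2}$ | $(\log k)^\beta$ |
| $e^{-kb(k)}\,e^{\sqrt{1+u}}$ | $(\log\log k)^\beta$ |
| $e^{-kb(k)}\,(1+u)$ | $(\log^*k)^\beta$ |

The first line is the strong mixing scale of [5], since $\alpha_k\le\phi_k(u)\le(\alpha_ke^u)^{1/2}$. In the other two, control of rare pasts allows a slower rate.

## 3 Two deviation estimates

### 3.1 An upper bound

A **ladder** is a finite or infinite sequence $2\le u_0<u_1<\cdots\le\infty$ with $\sup_ju_j=\infty$, together with integers $k_j\ge1$, such that
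$$\phi_{k_j}(u_j)\le e^{-u_{j-1}}\quad(j\ge1),\qquad\sum_{j\ge2}k_j/u_{j-1}\le1.$$
If $(\phi_k(u))$ satisfies (C), there are ladders with $u_0$ arbitrarily large. Under (C1) take one step, with $u_1=\infty$. Under (C2) discard the first terms.

**Proposition 3.1.** *Given a ladder, for all Borel sets $A$, all $n\ge1$ and all $\epsilon>0$,*
$$\mathbb P\big(L_n(A)-\mu(A)\ge\epsilon+13e^{-u_0/2}\big)\le\exp\Big(-\frac{n\epsilon^2}{28k_1}\Big).$$

*Proof.* We delete gaps at successive scales, as in [5, 12], but the ladder dictates the scales.

Suppose that $\phi_k(u)\le e^{-v}$, and that $\xi,\zeta\ge0$ are bounded functions of the past and of the future at lag $k$. Integrating over their level sets gives
$$\operatorname{Cov}(\xi,\zeta)\le e^{-v}\|\zeta\|_\infty\big(\mathbb E\xi+e^{-u}\|\xi\|_\infty\big).\tag{3.1}$$

Fix $0<t\le1/2$. Put $Y_i=1_A(X_i)-\mu(A)$, $S_n=\sum_{i\le n}Y_i$ and $\Lambda(n)=\log\mathbb Ee^{tS_n}$. Let $n_0=\lfloor1/t\rfloor\ge1/(2t)$, and let $n_j=\lfloor u_j/(2t)\rfloor\ge u_j/(4t)$ for $j\ge1$. Then $tn_j\le u_j/2$ for all $j\ge0$.

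If $n\le n_0$, then $|tS_n|\le1$. Since $\alpha_{k_1}\le e^{-u_0}$,
$$\Lambda(n)\le t^2\operatorname{Var}S_n\le t^2n\big(k_1/2+ne^{-u_0}\big)\le\lambda_0n,\qquad\lambda_0:=k_1t^2/2+te^{-u_0}.$$

Next let $m'\le n_{j-1}$ and $m+m'\le n_j$. Take $\xi=e^{tS_m}$ and $\zeta=\exp(t\sum_{i=m+k_j}^{m+m'}Y_i)$. Both have mean at least 1, and $\|\xi\|_\infty\le e^{u_j}$, $\|\zeta\|_\infty\le e^{u_{j-1}/2}$. By (3.1),
$$\mathbb E\xi\zeta\le\mathbb E\xi\,\mathbb E\zeta\,(1+2e^{-u_0/2}).$$
Fewer than $k_j$ terms were omitted, and each lies in $[-\mu(A),1-\mu(A)]$. Deleting and restoring them costs at most $tk_j$ in total, so
$$\Lambda(m+m')\le\Lambda(m)+\Lambda(m')+tk_j+2e^{-u_0/2}.$$

An interval of length $n\le n_j$ can be cut into pieces of length at most $n_{j-1}$ with at most $n/n_{j-1}$ junctions. By induction, $\Lambda(n)\le\lambda_jn$ for $n\le n_j$, where $\lambda_j=\lambda_{j-1}+(tk_j+2e^{-u_0/2})/n_{j-1}$. Summing over $j$ gives
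$$\Lambda(n)\le n\big(7k_1t^2+13te^{-u_0/2}\big)\qquad\text{for all }n.$$
We may assume $\epsilon\le1$. Markov's inequality with $t=\epsilon/(14k_1)$ ends the proof. □

### 3.2 A sequence with prescribed long runs

For finitely valued random vectors $\xi,\zeta$, let $\Delta=\sup_B|\mathbb P(\zeta\in B|\xi)-\mathbb P(\zeta\in B)|$. Call the ordered pair $(\xi,\zeta)$ **$(\epsilon,\eta)$-independent** if $\mathbb E(\Delta-\epsilon)_+\le\eta$. We use three elementary facts.

- The property passes to a function of $\xi$ and a function of $\zeta$, by Jensen's inequality.
- When independent pairs are joined, the parameters add, because total variation is subadditive for product measures.
- It implies $|\operatorname{Cov}(a(\xi),b(\zeta))|\le\epsilon\,\mathbb Ea(\xi)+\eta$ for $[0,1]$-valued $a,b$.

Let $M\ge6$, and let $T:[0,\infty)\to(0,1/M]$ be nondecreasing. Put
$$N(w)=\int_0^wT,\qquad\omega=N^{-1},\qquad G(V,U)=VT(U)-N(V)\quad(0\le V\le U).$$
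Then $\omega$ is concave, $G\ge0$ is nondecreasing in both variables, and
$$\omega(x')-\omega(x)\ge\frac{x'-x}{T(U)}\ge M(x'-x)\qquad\text{if }x\le x'\text{ and }\omega(x')\le U.\tag{3.2}$$

**Proposition 3.2.** *Assume $G(U,U)\le N(U)/8$ for all $U$. There is a stationary $\{0,1\}$-valued sequence $(Y_i)_{i\in\mathbb Z}$ with the following properties.*

*(a) $\mathbb P(Y_1=1)=e^{-\omega(1)}$ and $\mathbb P(Y_1=\dots=Y_n=1)\ge e^{-\omega(n)}$.*

*(b) If $0\le V\le U$ and $g\ge6G(V,U)+3$, then a finite window and a later one, separated by $g$ sites, are $(e^{-V/8-M/4},e^{-U/4-M/4})$-independent.*

*(c) Two adjacent finite windows are $(0,e^{-\omega(1)/4})$-independent.*

We write the law as a signed sum and check positivity afterwards. This is in the spirit of the algebraic construction of one-dependent processes in [1], and of the inductions behind the Lovász local lemma [14].

*Proof.* Put $\kappa_\ell=e^{-\omega(\ell)}$.

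**Step 1: blocks.** We partition an interval of $\ell$ sites into blocks. For $\ell=1$ there is one block. For $\ell\ge2$, number the sites from the right and set
$$c_0=0,\qquad c_{j+1}=c_j+\max\{1,\lceil2G(\omega(c_j),\omega(\ell))\rceil\}$$
as long as $c_j\le\ell-1$. Let $J$ be the last index with $c_J\le\ell-1$. The partition $\Pi_\ell$ consists of
$$(c_0,c_1],\ \dots,\ (c_{J-2},c_{J-1}],\ (c_{J-1},\ell-1],\ \{\ell\}.$$
We have $c_1=1$, and $c_2\le1+\lceil\ell/4\rceil\le\ell-1$ when $\ell\ge3$. So both end blocks are singletons.

If a block has $b$ sites, with $\ell_1$ sites to its left and $\ell_2$ to its right, then
$$\omega(\ell_1+b+\ell_2)\ge\omega(\ell_1)+\omega(\ell_2)+3b.\tag{3.3}$$
For the leftmost block this is (3.2). For the others, put $U=\omega(\ell)$. Then $\omega(\ell_2)T(U)=\ell_2+G(\omega(\ell_2),U)\le\ell_2+b/2$, whereas $(\omega(\ell)-\omega(\ell_1))T(U)\ge b+\ell_2$. Since $1/T(U)\ge6$, (3.3) follows. By concavity, (3.3) persists when $\ell_1$ or $\ell_2$ is decreased.

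**Step 2: signed measures.** On $\{0,1\}^\ell$ define
$$\sigma_\ell=\kappa_\ell\bigotimes_{B\in\Pi_\ell}(\delta_{\mathbf 1_B}-\delta_{\mathbf 0_B}),$$
where $\mathbf 1_B$ and $\mathbf 0_B$ are the constant words on $B$. Summing out all the coordinates of any one block annihilates $\sigma_\ell$.

To each family of disjoint intervals in $\{1,\dots,n\}$, associate the product measure with factor $\sigma_{|I|}$ on each interval $I$ and $\delta_0$ at the other sites. Let $Q_n$ be the sum over all families, including the empty one. Because the end blocks are singletons, summing out either the first or the last coordinate of $Q_n$ gives $Q_{n-1}$. Thus the $Q_n$ have mass 1, and they define a stationary sequence provided they are nonnegative.

For a word $y$ with $z$ zeros, let $\pi(y)=e^{-3z}\prod\kappa_r$, the product being over the lengths $r$ of its maximal runs of ones. We claim that
$$\kappa_m\le\pi(y)\quad\text{if }y\text{ is a prefix, of length }m,\text{ of a word charged by some }\sigma_\ell.\tag{3.4}$$
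Indeed, remove the zero blocks of $y$ one at a time, applying (3.3) to the piece that contains the block. For a truncated last block use (3.2) instead. In particular $|\sigma_\ell(y)|\le\pi(y)$ for every word $y$ of length $\ell$.

**Step 3: positivity.** Fix $x_1,x_2,\ldots\in\{0,1\}$. Put $Z_0=1$, $F_0=0$, and
$$Z_n=Q_n(x_1\cdots x_n),\qquad F_n=\sum_{\ell=1}^nZ_{n-\ell}\,\pi(x_{n-\ell+1}\cdots x_n).$$
Classifying families by the interval that ends at $n$, if any, we get
$$Z_n=1_{\{x_n=0\}}Z_{n-1}+\sum_{\ell=1}^nZ_{n-\ell}\,\sigma_\ell(x_{n-\ell+1}\cdots x_n).$$
We prove by induction that
$$Z_n>0,\qquad F_n\le4Z_n,\qquad F_n\le Z_n/2\ \text{ if }n=0\text{ or }x_n=0.\tag{3.5}$$

If $x_n=0$, then $F_n=e^{-3}(Z_{n-1}+F_{n-1})\le Z_{n-1}/4$ and $Z_n\ge Z_{n-1}-F_n\ge3Z_{n-1}/4$. This gives (3.5).

If $x_n=1$, let $z$ be the position of the last zero before $n$, or $z=0$ if there is none, and let $r=n-z$. For $1\le s\le r$,
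$$Z_{z+s}=\sum_{\ell=1}^s\kappa_\ell Z_{z+s-\ell}+R_s,\qquad|R_s|\le\kappa_sF_z\le\kappa_sZ_z/2.$$
Define $q_0=1$ and $q_s=\sum_{\ell=1}^s\kappa_\ell q_{s-\ell}$, so that $q_s=Q_s(1\cdots1)\ge\kappa_s$. Induction on $s$ gives $\frac12Z_zq_s\le Z_{z+s}\le\frac32Z_zq_s$. Hence $Z_n>0$, and
$$F_n=\sum_{\ell=1}^r\kappa_\ell Z_{n-\ell}+\kappa_rF_z\le2Z_zq_r\le4Z_n.$$
So the sequence exists, and (a) holds.

**Step 4: dependence.** Consider a past window $\{1,\d,n\}$, followed by a gap of $g$ sites and a future window. The families with no interval containing both $n$ and $n+1$ contribute the product of the laws of the two windows.

Every other family has exactly one such interval, with $m\ge1$ sites in the past and $s\ge1$ sites after it. Summing over the rest of the family gives probability measures on both sides of this interval. Therefore, when the past is $x$,
$$2Z_n\Delta\le\sum_{m,s}Z_{n-m}\sum_{y\in\{0,1\}^s}|\sigma_{m+s}(x_{n-m+1}\cdots x_n\,y)|,\tag{3.6}$$
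where we may omit every interval that has a whole block inside the gap.

Call a term *long* if $\ell=m+s$ satisfies $\omega(\ell)>U$. Then $\omega(\ell)\ge U/4+M/4+3\ell$. The long terms, summed over $x$, total at most
$$\sum_{\omega(\ell)>U}\ell\,2^\ell\kappa_\ell\le e^{-U/4-M/4}.$$
For $U=\omega(1)$ all terms are long, which proves (c).

Now take a term with $\omega(\ell)\le U$, under the assumptions of (b). If $s\le g$, the rightmost block lies in the gap. Suppose that $g<s\le N(V)$. Counted from the right, the gap is $(s-g,s]$. Whenever $c_j\le s$ we have $c_{j+1}-c_j\le2G(V,U)+1\le g/3$. So three consecutive points $c_j,c_{j+1},c_{j+2}$ lie in $[s-g,s]$. Since $s\le\ell-1$, the set $(c_j,c_{j+1}]$ is a block, and it lies in the gap.

The remaining terms have $s>g\ge G(V,U)$ and $s>N(V)$. Hence $2s>VT(U)$, and
$$s/T(U)\ge\max\{V/2,Ms\}\ge V/8+M/4+3s.$$
By (3.2) and (3.4), their inner sum in (3.6) is at most $2^se^{-s/T(U)}\pi(x_{n-m+1}\cdots x_n)$. By (3.5), they total at most
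$$e^{-V/8-M/4}F_n\sum_{s\ge1}(2e^{-3})^s\le e^{-V/8-M/4}Z_n.$$
This proves (b). □

## 4 Proofs of the main results

### 4.1 Proof of Theorem 2.1

The Borel–Cantelli lemma gives (iii)⇒(ii), and (ii)⇒(i) is clear.

**Step 1: (iv)⇒(iii), uniformly in the bandwidth.** The reduction to a partition, followed by a union bound, comes from [7, 10]. Given $\eta>0$, choose $s>0$ such that $\|K(\cdot-y)-K\|_1\le\eta$ for $|y|_\infty\le s$. Choose $R$ with $\mu([-R,R]^d)\ge1-\eta$. Let $\mathcal P_n$ consist of the cubes of a grid of mesh $sh_n$ that meet $[-R,R]^d$, together with the complement of their union. Then $\#\mathcal P_n=O(h_n^{-d})=o(n)$.

For $h\ge h_n$, moving $x$ to a corner of its cube changes $K_h(\cdot-x)$ by at most $\eta$ in $L^1$. Hence
$$\|K_h*(L_n-\mu)\|_1\le4\eta+\sum_{B\in\mathcal P_n}|L_n(B)-\mu(B)|=4\eta+2\max_{A\in\sigma(\mathcal P_n)}\big(L_n(A)-\mu(A)\big).$$
Also $\sup_{h\le h_n'}\|K_h*f-f\|_1\to0$. Choose a ladder with $26e^{-u_0/2}<\delta$, apply Proposition 3.1 to the $2^{o(n)}$ sets $A$, and let $\eta\to0$. We obtain
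$$\limsup_n\frac1n\log\mathbb P\Big(\sup_{h_n\le h\le h_n'}J_n(h)>\delta\Big)\le-\frac{(\delta-26e^{-u_0/2})^2}{112\,k_1}<0.$$

**Step 2: (i)⇒(iv).** Here we only use $\alpha_k\to0$, which follows from (C). Since $J_n\le2$, we have $\|K_{h_n}*f-f\|_1\le\mathbb EJ_n\to0$. Choose $y\ne0$ at which the Fourier transform of $f$ is nonzero. Then $\widehat K(h_ny)\to1$. As $K$ is a probability density, this forces $h_n\to0$.

Suppose that $nh_n^d\le C$ along a subsequence. Put $K'=C(1-e^{-K/C})$ and $\theta=\int K'<1$. Then $K'_{h_n}*f\to\theta f$ in $L^1$. Along a further subsequence, we can find $x$ with $0<f(x)<\infty$ such that
$$\mathbb E|f_n^*(x)-f(x)|\to0,\qquad b_n:=K'_{h_n}*f(x)\to\theta f(x).$$
Write $e^{-f_n^*(x)}=\prod_{i\le n}\xi_i$, where $\xi_i=\exp(-K_{h_n}(x-X_i)/n)\in[0,1]$. For $a\ge0$ the function $c\mapsto c(1-e^{-a/c})$ is nondecreasing, so $\mathbb E(1-\xi_i)\le b_n/n$.

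Fix integers $m>f(x)$ and $k$. Keep $m$ blocks of length $\lfloor n/m\rfloor-k$, separated by $k$ sites. At most $m(k+1)$ indices are discarded. Using $1-\prod\xi_i\le\sum(1-\xi_i)$ and the strong mixing inequality, we get for large $n$
$$\mathbb Ee^{-f_n^*(x)}\ge(1-b_n/m)^m-m\alpha_k-m(k+1)b_n/n.$$
Let $n$, then $k$, then $m$ tend to infinity. We find $e^{-f(x)}\ge e^{-\theta f(x)}$, a contradiction. □

### 4.2 Proof of Theorem 2.2

Since (C1) fails, $\inf_k\Psi_k(\infty)>0$. After multiplying $\Psi$ by a constant $c\ge1$ if necessary, we may assume $\Psi_k(\infty)>1$ for all $k$. Condition (C2) still fails, and $\Psi_k(u)>0$ everywhere. For integers $0\le m\le i$, let
$$\tau(m,i)=\min\{k:\Psi_k(2^i)\le e^{-2^m}\}\in[1,\infty].$$
This is nondecreasing in both variables.

In Steps 1 and 2 we fix an integer $p\ge1$ and put $D=2^p$, $M=20p$.

**Step 1: choice of $T$.** Choose $u^*$ with $\Psi_{10D}(u^*)\ge1$. Then choose $i_0\ge0$ so large that $T_0=2^{-i_0-5}$ satisfies
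$$T_0\le1/M,\qquad3De^{-1/(4T_0)}\le2^{-p-1}e^{-u^*}.\tag{4.1}$$
Set $\gamma_i=0$ for $i<i_0$. For $i\ge i_0$, let $\gamma_i$ be the largest number in $[0,T_0/16]$ such that
$$384D\sum_{l\le i}\gamma_l\,2^{\min(l,m)}\le\tau(m,i)\qquad\text{for all }0\le m\le i.\tag{4.2}$$
The value 0 is admissible at each stage, by the previous stage and the monotonicity of $\tau$.

We claim that $\Gamma:=\sum_i\gamma_i=\infty$. Suppose not. Then for all large $i$ we have $\gamma_i<T_0/16$, so (4.2) is an equality for some $m=m(i)\le i$. Declare $m(i)-1$ to be the parent of $i$. This makes the integers $\ge-1$ into a forest with finitely many roots.

Each vertex $m-1$ has finitely many children. Otherwise $\tau(m,i)\le384D\,2^m\Gamma$ for infinitely many $i$, and this gives $\Psi_k(\infty)<1$ for some $k$.

By König's lemma there is an infinite path $0\le a_0<a_1<\cdots$ with $m(a_j)=a_{j-1}+1$. Put $u_j=2^{a_j}$ and $k_j=\tau(a_{j-1}+1,a_j)$. Then $\Psi_{k_j}(u_j)\le e^{-u_{j-1}}$, and
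$$\sum_{j\ge1}\frac{k_j}{u_{j-1}}=768D\sum_l\gamma_l\sum_{j\ge1:\,a_j\ge l}2^{\min(l-a_{j-1}-1,\,0)}\le1536D\,\Gamma.$$
Indeed, the first term of the inner sum is at most 1. The later terms have distinct $a_{j-1}\ge l$, so they total at most 1. Thus (C2) holds, a contradiction.

Now define
$$T(w)=\min\Big\{\frac1M,\ T_0+\sum_l\gamma_l\,1_{\{w\ge2^{l+5}\}}\Big\}.$$
Its jumps are at most $\gamma_l$, so $G(V,U)\le\sum_{2^{l+5}\le U}\gamma_l\min(2^{l+5},V)$. Consequently
$$G(U,U)\le\frac{T_0U}8\le\frac{N(U)}8,\qquad G(2^{m+5},2^{i+5})\le\frac{\tau(m,i)}{12D}.\tag{4.3}$$
Moreover $\omega(1)=1/T_0$, and $\omega(n)/n\to M$ because $\Gamma=\infty$.

**Step 2: dilation of time.** Take $D$ independent copies $Y^1,\dots,Y^D$ of the sequence of Proposition 3.2, and interleave them: $\tilde Y_{a+Di}=Y^a_i$. The shift permutes the copies and translates one of them, so $\tilde Y$ is stationary. Put
$$W^p_i=\max(\tilde Y_{i-D+1},\dots,\tilde Y_i).$$
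A run of $\lceil n/D\rceil$ ones in $Y^1$, starting at index 0, forces $W^p_1=\dots=W^p_n=1$. Hence
$$\liminf_n\frac1n\log\mathbb P(W^p_1=\dots=W^p_n=1)\ge-\frac MD=-\frac{20p}{2^p}.\tag{4.4}$$

Let $k$ and $u$ satisfy $\Psi_k(u)=e^{-v}<1$. We claim that any finite windows of $(W^p_i)_{i\le0}$ and $(W^p_i)_{i\ge k}$ are
$$(2^{-p-1}e^{-v},\ 2^{-p-1}e^{-u-v})\text{-independent}.\tag{4.5}$$

*Case $k<10D$.* Then $u<u^*$, and $e^{-u-v}\ge e^{-u^*}\Psi_k(u^*)\ge e^{-u^*}$. Recompute the future window with $\tilde Y_i$ replaced by 0 for $i\le0$. This changes it with probability at most $De^{-\omega(1)}$. Applying Proposition 3.2(c) to each copy gives
$$\mathbb E\Delta\le De^{-\omega(1)/4}+2De^{-\omega(1)},$$
and (4.5) follows from (4.1).

*Case $k\ge10D$.* Neither window involves $\tilde Y_1,\dots,\tilde Y_{k-D}$. So each copy has a gap of $g\ge k/L'+3$ sites, where $L'=2D$.

If $v\ge2$, choose $0\le m\le i$ with $2^m\le v/2<2^{m+1}$ and $2^i\le u+v/2<2^{i+1}$. Since $\Psi$ is a modulus, $\Psi_k(u+v/2)\le e^{-v/2}$, and so $\tau(m,i)\le k$. By (4.3), Proposition 3.2(b) applies with $V=2^{m+5}\ge8v$ and $U=2^{i+5}\ge4(u+v)$.

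If $v<2$, it applies with $V=0$ and $U=4(u+v)$.

In both situations, add the parameters of the $D$ copies and use $De^{-M/4}\le2^{-p-1}e^{-2}$. This proves (4.5).

**Step 3: superposition.** Take the sequences $W^p$, $p\ge1$, independent, and put $W_i=\sup_pW^p_i$. By (4.1), $\theta:=\mathbb P(W_1=1)\in(0,1/6]$. By (4.4),
$$\frac1n\log\mathbb P(W_1=\dots=W_n=1)\to0.\tag{4.6}$$
Sum (4.5) over finitely many $p$ and pass to the limit. Whenever $\Psi_k(u)<1$, we obtain
$$|\operatorname{Cov}(a,b)|\le\tfrac12\Psi_k(u)\,(\mathbb Ea+e^{-u})\tag{4.7}$$
for all $[0,1]$-valued functions $a,b$ of finite past and future windows of $W$ at lag $k$.

Choose a Borel set $A_0$ with $\mu(A_0)=\theta$, where $\mu=f\,dx$. Let $(\xi_i)$ and $(\xi_i')$ be i.i.d. sequences with laws $\mu(\cdot|A_0)$ and $\mu(\cdot|A_0^c)$, independent of each other and of $W$. Set $X_i=\xi_i$ if $W_i=1$, and $X_i=\xi_i'$ otherwise. This sequence is stationary with marginal density $f$.

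Apply (4.7) to $a=\mathbb P(A|W)$ and $b=\mathbb P(B|W)$ for cylinder events $A,B$ of $X$, and then approximate general events. We get $\phi_k(u)\le\Psi_k(u)$. When $\Psi_k(u)\ge1$ this inequality is trivial.

Finally,
$$\mathbb P(\|\tilde f_n-f\|_1>1)\ge\mathbb P(W_1=\dots=W_n=1)\;\mathbb P\big(\|\tilde f_n(\cdot\,;\xi_1,\dots,\xi_n)-f\|_1>1\big).$$
The density of the $\xi_i$ is at distance $2(1-\theta)\ge5/3$ from $f$, so the last factor tends to 1. The theorem now follows from (4.6). □

### 4.3 Proofs of the corollaries

*Corollary 2.3.* If $\Psi$ satisfies (C), so does every modulus bounded by $c\Psi$. In the case (C2), replace $u_j$ by $u_j/2$ and discard the first terms. Theorem 2.1 then gives sufficiency. Theorem 2.2 gives necessity, since $f_n^*$ is consistent for i.i.d. samples. □

*Corollary 2.4.* In both parts (C1) fails. In (a), the inequality $\Psi_{k_j}(u_j)\le e^{-u_{j-1}}$ forces $k_j/u_{j-1}\ge1/a$, so (C2) fails too.

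In (b), suppose first that the series converges. Take $u_j=w_j$ and $k_j=\lceil Cw_{j-1}/b(w_{j-1})\rceil$. The function $b$ grows at most like a power of the logarithm, so $k_j\ge\sqrt{w_{j-1}}$ for large $j$. If $C$ is large, then $k_jb(k_j)\ge2w_{j-1}=u_{j-1}+\rho(u_j)$ for these $j$. This gives (C2).

Conversely, assume (C2), so that $k_jb(k_j)\ge\max\{u_{j-1},\rho(u_j)\}$. Note that $kb(k)\ge w\ge1$ implies $k\ge w/b(w)$. Let $w_i,\dots,w_{i'}$ be the terms, if any, that lie in $(u_{j-1},u_j]$. For $i\le l<i'$ we have $\rho(u_j)\ge w_l\ge2^{l-i}u_{j-1}$, whence $1/b(w_l)\le2^{i-l}k_j/u_{j-1}$. Also $1/b(w_{i'})\le1/b(u_{j-1})\le k_j/u_{j-1}$. These terms therefore contribute at most $3k_j/u_{j-1}$, and the series converges. □

## 5 Concluding remarks

The same criterion decides the validity of (1.2) for each class of Corollary 2.3. Under (C), apply Proposition 3.1 to $A$ and $A^c$. Otherwise (4.6) shows that (1.2) fails for the single set $A_0$.

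The intermediate moduli occur naturally. Let $(X_i)$ be a real stationary Gaussian sequence with covariances $r_l$ and covariance matrices at least $cI$, where $c>0$. The canonical correlations $s_i$ of two finite windows at lag $k$ satisfy
$$\sum_is_i^2\le\epsilon_k^2:=c^{-2}\sum_{l\ge k}l\,r_l^2.$$
Suppose that $0<\epsilon_k^2\le1/2$. By Pinsker's inequality, the conditional total variation distance satisfies $\Delta^2\le\frac14\sum_is_i^2(1+\xi_i^2)$, where the $\xi_i$ are the standardized canonical variables of the past. Jensen's inequality gives $\mathbb Ee^{\Delta^2/\epsilon_k^2}\le2$, and then $\mathbb E(\Delta|A)\le\epsilon_k\sqrt{\log(2/\mathbb P(A))}$. Thus $\phi_k(u)=O(\epsilon_k(1+u))$. With $r_l\asymp\exp(-2l(\log^*l)^2)$, the third line of the table applies, although the sequence is not ϕ-mixing and its strong mixing rate is too slow for the first line.

The necessity of (C) concerns classes of sequences. An individual sequence may converge exponentially for other reasons, such as a Markov structure. We have not treated bounds that depend on both $\mathbb P(A)$ and $\mathbb P(B)$, nor the concentration of $J_n$ around its mean, which is the second theorem of [10].
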